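# The Evaluation Queue of Asynchronous Parallel Pattern Search: Sharp Growth Rates for In-Order Evaluation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Manager-worker asynchronous parallel pattern search (APPS) holds trial points in a queue and may accept one after its parent has been superseded. We ask how much work these points create when the search uses the coordinate directions and results are collected one at a time, in order of submission. Consider the sphere function on $\mathbb R^n$, $n\ge2$, with a fixed tolerance and every coordinate starting about $N$ initial steps from its optimal value. An unpruned queue grows to length $\Theta(N^{1-2^{1-n}})$, and APPS takes $\Theta(N^{2-2^{1-n}})$ evaluations where the synchronous method takes $\Theta(N)$. We determine both orders for every starting point. No separable objective with curvature between fixed positive bounds is worse, and each costs $\Omega(N^{3/2})$ once two coordinates start $N$ steps away. On a class of planar problems, not necessarily separable, deleting the oldest points to fit a queue of size $q$ (a multiple of four) still costs $\Omega(N\min\{q,\sqrt N\})$. For general smooth objectives that are bounded below, with quadratic sufficient decrease and a minimum step below the tolerance $\Delta_{\rm tol}$, the worst case without pruning is $\Theta(\Delta_{\rm tol}^{-2n})$, against a synchronous bound of $O(\Delta_{\rm tol}^{-2})$. Collecting results in uniformly random order recovers the synchronous bounds for separable and general objectives in expectation, the latter up to a logarithm, with no pruning.

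**Keywords:** asynchronous parallel optimization, pattern search, direct search, evaluation queue, worst-case complexity.

## 1. Introduction

Pattern search methods minimize a function without derivatives by comparing values at trial points around the best point found so far [12]. Asynchronous parallel pattern search (APPS) acts on these values as they arrive. It was introduced by Hough, Kolda, and Torczon [10] and analyzed in [13]. Kolda [11] recast it as a manager-worker method, which underlies APPSPACK 4.0 [8] and the extension to linear constraints [9].

The manager-worker method has a feature that its predecessor lacks. Trial points wait in an evaluation queue, and they may stay there after the best point has changed. Such points are called *disconnected*. A disconnected point can still be accepted, and it then adds a full set of new trial points to the queue. Kolda prunes the queue to a size $q_{\max}$ to obtain the delay bound used in her convergence proof [11, Condition 9], and leaves the choice of $q_{\max}$ open.

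This raises a question. *Left to itself, how long does the queue become, and what does it cost?* One might expect little to happen when the objective is $\|x-x_*\|^2$ and results arrive one by one in the order requested.

We show that the queue grows polynomially even then. Let the search directions be the coordinate directions. Measure the coordinate distances from $x_0$ to $x_*$ in units of the initial step, add one to each, and sort them as $N_1\ge\dots\ge N_n$. With in-order results, no pruning, and a fixed tolerance, the number of evaluations on the sphere function is of exact order

$$N_1+N_2^{3/2}+N_3^{7/4}+\dots+N_n^{2-2^{1-n}}$$

for every starting point (Theorem 4.8). The synchronous method needs order $N_1$. For every separable objective with curvature between fixed positive bounds, the whole sum is an upper bound and its first two terms are a lower bound (Theorem 4.7). The proof rests on an exact self-similarity: the accepted points split into one path and a family of smaller copies of the whole process, each with fewer coordinates in play.

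Three further results locate the cause. On planar problems satisfying a sign condition, a finite queue pruned from its oldest end suffers the same effect, up to its capacity (Theorem 5.1). On general objectives, an unpruned in-order queue can raise the exponent of the usual complexity bound from $2$ to $2n$ (Theorem 5.2). If an unpruned queue is instead served in uniformly random order, the expected number of successes is at most $4n-1$ times the bound for the synchronous method (Theorem 5.3).

For synchronous direct search with sufficient decrease, the $O(\epsilon^{-2})$ bound is due to Vicente [17]. Convex problems are treated in [1, 14], and [2] is a recent survey. Parallel versions of mesh adaptive direct search are described in [15]. Rates for asynchronous iterations are commonly stated in terms of a given delay bound; see, e.g., [3, 6]. In our setting the algorithm produces the delay itself. We know of no earlier estimate of the growth of the APPS queue. We use two classical ideas: the optimality of greedy allocation for separable concave functions [4, 7], and the fact that a random record eliminates half of the remaining candidates on average, familiar from the theory of records [5, 16].

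We review APPS in §2 and work through an example in §3. The theory for separable objectives is developed in §4. Finite queues, general objectives, and random order are treated in §5, and §6 discusses what remains open.

Throughout, the problem is

$$\min_{x\in\mathbb R^n} f(x),\qquad n\ge2. \tag{1.1}$$

The coordinates of $x$ are written $x^{(i)}$. We set $\mathbb N=\{0,1,\dots\}$ and $(a)_+=\max\{a,0\}$.

## 2. Review of APPS

Figure 2.1 states the algorithm of [11, Figure 3.1] for the case in which one result is collected per iteration. The search directions are the $p=2n$ vectors $\pm e_1,\dots,\pm e_n$, in any fixed order. The function $\rho$ is nonnegative, and $\rho\equiv0$ gives simple decrease.

---

**Initialization.** Choose $x_0$, step lengths $\Delta_0>\Delta_{\rm tol}>0$, and $\Delta_{\min}=2^{-\Gamma}\Delta_0$ with $\Gamma\in\mathbb N$. Each direction $d$ is inactive and has step length $\Delta_d=\Delta_0$. The queue is empty.

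**Iteration** $k=0,1,\dots$

STEP 1. For each inactive $d$ with $\Delta_d>\Delta_{\rm tol}$, in order, append $x_k+\Delta_d d$ to the queue and make $d$ active. The new point is a *child* of $x_k$.

STEP 2. Remove one point $y$ from the queue and obtain $f(y)$. Let $\hat y$ be its parent and $\hat\Delta$ the step length that produced it.

STEP 3. If $f(y)<\min\{f(x_k),\,f(\hat y)-\rho(\hat\Delta)\}$, perform Step 4. Otherwise perform Step 5.

STEP 4 (success). Set $x_{k+1}=y$. Make all directions inactive, with step length $\max\{\hat\Delta,\Delta_{\min}\}$. Prune the queue to at most $q_{\max}-p$ entries.

STEP 5 (failure). Set $x_{k+1}=x_k$. If $\hat y=x_k$, make the direction of $y$ inactive and halve its step length. Stop if all step lengths are below $\Delta_{\rm tol}$.

FIG. 2.1. *Manager-worker APPS with one result per iteration.*

---

We assume that $\Delta_0/\Delta_{\rm tol}$ is not a power of two. There are then $J=\lceil\log_2(\Delta_0/\Delta_{\rm tol})\rceil$ possible lengths for a trial step.

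The *best points* are $x_0$ and the points accepted in Step 4. The *generation* of a best point is its number of ancestors. Let $S$ be the number of successes, $E$ the number of evaluations, and $Q$ the greatest length of the queue. Each best point has at most $pJ$ children, so

$$\max\{1,S\}\le E\le pJ(S+1). \tag{2.1}$$

Our lower bounds on $E$ come from lower bounds on $S$. They therefore count distinct points and do not depend on repeated evaluations.

### 2.1. Order of Evaluation and Pruning

Our main case is the following.

> CONDITION 1. (In order) Step 2 removes the oldest point in the queue.

If points are dispatched in order, Condition 1 holds for a single worker. It also holds for any number of workers with equal evaluation times, provided that the manager handles the results one at a time in that order.

We consider two pruning rules.

> CONDITION 2. (No pruning) $q_{\max}=\infty$, and Step 4 deletes nothing.

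> CONDITION 3. (Oldest first) $q_{\max}=pm$ for a positive integer $m$, and Step 4 deletes as few points as possible, oldest first.

The example in [11, §4] also prunes the oldest point. A finite run under Condition 2 is a run under Condition 3 for every sufficiently large $m$.

For comparison, we also consider an alternative to Condition 1.

> CONDITION 4. (Random order) Given the past, the point removed in Step 2 is uniformly distributed over the queue.

### 2.2. Assumptions and the Synchronous Cost

We use three classes of problems.

ASSUMPTION 1. $f(x)=\sum_i\phi_i(x^{(i)})$, where each $\phi_i$ is $C^2$ and $0<\mu\le\phi_i''\le M$.

ASSUMPTION 2. $n=2$, $f$ is $C^2$, the eigenvalues of $\nabla^2f$ lie in $[\mu,M]$ with $\mu>0$, and $\partial_1f(x_0)\,\partial_2f(x_0)\,\partial_1\partial_2f(x)\le0$ for all $x$.

ASSUMPTION 3. $f(x_0)-\inf f\le F$ and $\rho(\Delta)=\alpha\Delta^2$, where $F,\alpha>0$.

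Assumption 2 covers the planar case of Assumption 1. It also covers every positive definite quadratic in two variables, for $x_0$ in a pair of opposite cones with nonempty interior.

Under Assumption 1, $x_*$ denotes the minimizer, and $N_1\ge\dots\ge N_n$ are the numbers $1+|x_0^{(i)}-x_*^{(i)}|/\Delta_0$ in decreasing order. Under Assumption 1 or 2, the constants implied by $\lesssim$, $\gtrsim$, $\asymp$, $O(\cdot)$, and "sufficiently large" depend only on $n$, $J$, $M/\mu$, and

$$\rho_0=\rho(\Delta_0)/(\mu\Delta_0^2).$$

Let $G$ bound the length of every chain of trial steps from $x_0$ in which each step, of length $\Delta$ say, lowers $f$ by more than $\rho(\Delta)$. Then $G$ bounds the generation of every best point. We may take

$$G\lesssim N_1\ \text{ under Assumption 1},\qquad G=\frac{F}{\alpha\Delta_{\rm tol}^2}\ \text{ under Assumption 3}. \tag{2.2}$$

For the first bound, note that a step in coordinate $i$ strictly lowers $\phi_i$. That coordinate stays on a grid of spacing $2^{1-J}\Delta_0$, within distance $\sqrt{M/\mu}\,N_1\Delta_0$ of $x_*^{(i)}$.

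In synchronous parallel pattern search (PPS) [11, Figure 2.1], each best point is a child of the previous one, and step lengths never increase. Thus PPS makes at most $G$ successful iterations and at most $p(G+J)$ evaluations.

### 2.3. The In-Order Queue

Suppose Condition 1 and either Condition 2 or 3 hold. A step length is halved only when a child of $x_k$ is the oldest entry, and the queue then holds only children of $x_k$. At the start of Step 2, the queue therefore consists of at most p children of one best point, followed by a complete *block* of $p$ children for each later best point. We say that the first of these best points is being *expanded*. Best points are expanded in order of acceptance, so the generations are accepted one after another.

Under Condition 3, at most $m-1$ blocks follow the children of the point being expanded. If a success occurs when there are exactly $m-1$, Step 4 deletes the remaining children of that point and nothing else. Otherwise it deletes nothing. In particular, a generation has at most $m$ points, and

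$$S\le mG. \tag{2.3}$$

Far from a minimizer, shortened steps play no role. Suppose $\nabla f$ has Lipschitz constant $M$, and call $v$ *steep* if some search direction $d$ satisfies

$$f(v+\Delta_0d)<f(v)-\rho(\Delta_0)-M\Delta_0^2/8. \tag{2.4}$$

LEMMA 2.1. *Suppose $\nabla f$ has Lipschitz constant $M$, and APPS obeys Condition 1 and either Condition 2 or 3. Let $v$ be a steep best point that equals $x_0$ or was produced by a step of length $\Delta_0$. Then APPS does not stop at $v$, and every accepted child of $v$ has step length $\Delta_0$.*

*Proof.* The first $p$ children of $v$ have step length $\Delta_0$. The child in (2.4) cannot be rejected while $v$ is the current best point, so APPS does not stop at $v$.

A shorter child $v+\sigma\Delta_0d'$, with $0<\sigma<1$, is generated only if $f(v+\Delta_0d')\ge f(v)-\rho(\Delta_0)$. In that case,

$$f(v+\sigma\Delta_0d')\ge(1-\sigma)f(v)+\sigma f(v+\Delta_0d')-\tfrac12M\Delta_0^2\sigma(1-\sigma)\ge f(v)-\rho(\Delta_0)-M\Delta_0^2/8.$$

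If the shorter child is evaluated, all full-length children of $v$ were evaluated before it. The current best value is then at most the left side of (2.4), so the shorter child is rejected. □

## 3. An Example of Queue Growth

Take $f(x)=\|x-(10,10)\|^2$, $x_0=(0,0)$, $\Delta_0=1$, and $\rho\equiv0$. Order the directions as $e_1,e_2,-e_1,-e_2$, and impose Conditions 1 and 2. Table 3.1 lists the first best points in order of acceptance.

| Generation | Best points and their values |
|---|---|
| 0 | (0,0): 200 |
| 1 | (1,0): 181 |
| 2 | (2,0): 164, (1,1): 162 |
| 3 | (3,0): 149, (2,1): 145 |
| 4 | (4,0): 136, (3,1): 130, (2,2): 128 |
| 5 | (5,0): 125, (4,1): 117, (3,2): 113 |
| 6 | (5,1): 106, (4,2): 100, (3,3): 98 |

TABLE 3.1. *The first generations on a sphere function.*

Generation 2 shows how the queue grows. The point $(2,0)$ is accepted, and then its disconnected sibling $(1,1)$ is accepted too. Both put four children in the queue.

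Generation 5 shows why the poorer line of descent survives. The point $(5,0)$ is worse than $(4,1)$ and $(3,2)$. However, it is evaluated before them, so it only has to beat generation 4.

Generation 6 shows what limits the growth. The point $(6,0)$ has value 116 and is rejected. At distance $N$ from the minimizer, one generation gains about $N$, while an offset $r$ from the diagonal costs about $r^2$. There is thus room for about $\sqrt N$ points per generation. In higher dimensions the same mechanism repeats on the scales $N^{1/4},N^{1/8},\dots$, as we now prove.

## 4. Queue Growth Theory

We describe the generations combinatorially in §4.1 and bound their sizes in §§4.2–4.3. The results for APPS follow in §4.4.

### 4.1. Record Lists

For each coordinate $i$, let real numbers $a_i(0),a_i(1),\dots$ be given with

$$1\le a_i(r)-a_i(r+1)\le\kappa. \tag{4.1}$$

We call the unit step from $r$ to $r+1$ in coordinate $i$ an *item*, and $a_i(r)$ its *gain*. The gains are *uniform* if consecutive positive gains in each coordinate differ by exactly one. In §§4.1–4.3, implied constants depend only on $n$ and $\kappa$.

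For $x\in\mathbb N^n$, put

$$a_i(x)=a_i(x^{(i)}),\qquad V(x)=\sum_i\sum_{r<x^{(i)}}a_i(r).$$

The items *remaining* at $u\in\mathbb N^n$ are those with $r\ge u^{(i)}$. Let $g_1(u)\ge g_2(u)\ge\cdots$ be their gains. By (4.1), consecutive terms differ by at most $\kappa$, and an interval of length $H$ contains at most $n(H+1)$ terms.

Since the gains decrease in each coordinate, the largest value of $V$ reachable from $u$ in $t$ forward steps is the greedy value

$$W_t(u)=V(u)+g_1(u)+\dots+g_t(u).$$

Removing one item from the sorted list gives

$$W_r(u)-W_{r-1}(u+e_i)=(g_r(u)-a_i(u))_+,\qquad g_r(u+e_i)\ge g_{r+1}(u)\qquad(r\ge1). \tag{4.2}$$

Given $u$ and a *threshold* $\tau\ge0$, define the *record lists* $R_t(u,\tau)$ as follows. Set $R_0(u,\tau)=(u)$. For $t\ge1$, replace each entry $v$ of $R_{t-1}(u,\tau)$ by its children $v+e_1,\dots,v+e_n$. Keep a child if its value $V$ exceeds both $W_{t-1}(u)+\tau$ and the values of all earlier children.

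Let $\ell(u,\tau)$ be the number of remaining items with gain above $\tau$. For $t>\ell(u,\tau)$ the list is empty, since $W_t(u)\le W_{t-1}(u)+\tau$. The *height* of coordinate $i$ for the pair $(u,\tau)$ is $h_i=(a_i(u)-\tau)_+$. The coordinate is *open* if $h_i>0$.

Fix $(u,\tau)$ and abbreviate $\ell=\ell(u,\tau)$, $g_t=g_t(u)$, and $W_t=W_t(u)$. The *leading path* starts at $y_0=u$. For $1\le t\le\ell$, its step $t$ is $y_t=y_{t-1}+e_i$, where $i$ is the smallest index for which

$$V(y_{t-1}+e_i)>W_{t-1}+\tau. \tag{4.3}$$

Such an index exists. If $V(y_{t-1})=W_{t-1}$, then some step from $y_{t-1}$ gains at least $g_t>\tau$. Otherwise $t\ge2$ and the path has omitted one of the $t-1$ best items. Some step then gains at least $g_{t-1}$, which suffices because $V(y_{t-1})>W_{t-2}+\tau$.

Write $c_t=V(y_t)-V(y_{t-1})$. By (4.3), $c_t>\tau$. Hence every coordinate open for $(y_{t-1},c_t)$ is open for $(u,\tau)$. The coordinate used in step $t$ is open for $(u,\tau)$ but not for $(y_{t-1},c_t)$. So the pair $(y_{t-1},c_t)$ has strictly fewer open coordinates, and this drives the inductions below.

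LEMMA 4.1. *For $0\le t\le\ell$, the largest value in $R_t(u,\tau)$ is $W_t$, and the list is the concatenation*

$$R_t(u,\tau)=(y_t),\,B_{t,t},\,B_{t,t-1},\dots,B_{t,1},\qquad\text{where } B_{t,s}=R_{t-s+1}(y_{s-1},c_s). \tag{4.4}$$

*Proof.* We use induction on the number of open coordinates and, within that, on $t$. The case $t=0$ is trivial, and it is the only case if no coordinate is open.

Let $t\ge1$. By (4.4) for $t-1$, the children to be scanned form groups $s=t,t-1,\dots,1$. Group $t$ consists of the children of $y_{t-1}$, and group $s<t$ consists of the children of $B_{t-1,s}$. We claim that group $s$ contributes $B_{t,s}$, preceded by $y_t$ when $s=t$, and leaves the running maximum at $W_{t-s+1}(y_{s-1})$.

In group $t$, the first child kept is $y_t$, of value $W_0(y_{t-1})+c_t$. The other children kept therefore form $R_1(y_{t-1},c_t)$, and the running maximum becomes $W_1(y_{t-1})$.

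Now let $s<t$ and $r=t-s+1$. Before group $s$, the running maximum is $W_{r-1}(y_s)$. If $g_r(y_{s-1})\le c_s$, this equals $W_r(y_{s-1})$ by (4.2). No member of the group exceeds it, and $B_{t,s}$ is empty, as required.

If $g_r(y_{s-1})>c_s$, the running maximum equals $W_{r-1}(y_{s-1})+c_s$ by (4.2). This is exactly the value to be exceeded in the definition of $R_r(y_{s-1},c_s)$, so the group contributes $B_{t,s}$. The pair $(y_{s-1},c_s)$ has fewer open coordinates, so the largest value in $B_{t,s}$ is $W_r(y_{s-1})$.

This proves the claim, and the case $s=1$ gives the maximum $W_t$. □

For $1\le t\le\ell$, call $\lambda_t=g_t-\tau>0$ the *level* of $R_t(u,\tau)$. Define also

$$D_t=W_t-V(y_t),\qquad \delta_{t,s}=(g_{t-s+1}(y_{s-1})-c_s)_+\quad(1\le s\le t).$$

The list $B_{t,s}$ is nonempty exactly when $\delta_{t,s}>0$, and $\delta_{t,s}$ is then its level.

LEMMA 4.2. *For $1\le s\le t\le\ell$, the following hold.*

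(a) $\sum_{r=1}^t\delta_{t,r}=D_t<\lambda_t$, *and* $g_t-c_s\le\delta_{t,s}\le(g_1(y_t)+\kappa-c_s)_+$.

(b) $a_i(y_t)\le g_t+\sqrt{2\kappa\lambda_t}$ *for every $i$.*

(c) $a_i(y_t)\ge g_t-\kappa-\sqrt{2\kappa\lambda_t}$ *whenever $h_i\ge\lambda_t$.*

*Proof.* By (4.2), $\delta_{t,s}=W_{t-s+1}(y_{s-1})-W_{t-s}(y_s)$, so the sum telescopes to $D_t$. The inequality $D_t<\lambda_t$ is (4.3). The remaining bounds in (a) follow from

$$g_t\le g_{t-s+1}(y_{s-1})\le g_1(y_{t-1})\le g_1(y_t)+\kappa.$$

Next, divide the items remaining at $u$ into those used in the first $t$ steps and those unused. Writing $a$ for the gain of an item, we have $W_t-V(u)-tg_t=\sum_{\rm all}(a-g_t)_+$ and $V(y_t)-V(u)-tg_t=\sum_{\rm used}(a-g_t)$. Therefore

$$D_t=\sum_{\rm used}(g_t-a)_++\sum_{\rm unused}(a-g_t)_+.$$

If $z=a_i(y_t)-g_t>0$, the unused items of coordinate $i$ contribute at least $\sum_{r\ge0}(z-r\kappa)_+\ge z^2/(2\kappa)$. This gives (b).

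If $h_i\ge\lambda_t$ and $z=g_t-\kappa-a_i(y_t)>0$, the used gains in coordinate $i$ descend from at least $g_t$ to at most $g_t-z$, in decrements of at most $\kappa$. They also contribute at least $z^2/(2\kappa)$, which gives (c). □

### 4.2. Bounding the Size of a Generation

Define

$$\gamma_j=1-2^{1-j},\qquad\text{so that }\gamma_1=0\text{ and }\gamma_j=\tfrac12(1+\gamma_{j-1}).$$

LEMMA 4.3. *Let $1\le t\le\ell$, and let $j\ge1$ be the number of coordinates with $h_i>\lambda_t/2$. Then $|R_t(u,\tau)|\lesssim(1+\lambda_t)^{\gamma_j}$.*

*Proof.* We use induction on the number of open coordinates. The implied constant may grow at each of the at most $n$ stages. With one open coordinate, every $B_{t,s}$ is empty and $|R_t(u,\tau)|=1$.

In general, write $\lambda=\lambda_t$ and $A=\{s:\delta_{t,s}>0\}$. By Lemma 4.2(a,b), each $s\in A$ has $c_s<g_t+\kappa+\sqrt{2\kappa\lambda}$. By Lemma 4.2(a), fewer than $\sqrt\lambda$ indices have $c_s<g_t-\sqrt\lambda$. The other indices in $A$ correspond to distinct items with gains in an interval of length $O(\sqrt{1+\lambda})$. Thus

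$$|A|\lesssim\sqrt{1+\lambda}. \tag{4.5}$$

First suppose $s\in A$ and $c_s-\tau\le\lambda/2$. Then $\delta_{t,s}\ge\lambda/2$, so there is at most one such $s$. A coordinate whose height for $(y_{s-1},c_s)$ exceeds $\delta_{t,s}/2$ satisfies

$$h_i>\tfrac12\delta_{t,s}+(c_s-\tau)\ge\tfrac12(\delta_{t,s}+c_s-\tau)\ge\tfrac12\lambda.$$

There are at most $j$ such coordinates, and $\delta_{t,s}<\lambda$. Induction gives $|B_{t,s}|\lesssim(1+\lambda)^{\gamma_j}$.

Now suppose $s\in A$ and $c_s-\tau>\lambda/2$. Every coordinate open for $(y_{s-1},c_s)$ has $h_i>\lambda/2$. So does the coordinate used in step $s$, which is not open for that pair. Hence $j\ge2$, the pair has at most $j-1$ open coordinates, and $|B_{t,s}|\lesssim(1+\delta_{t,s})^{\gamma_{j-1}}$. By concavity, Lemma 4.2(a), and (4.5),

$$\sum_{s\in A}(1+\delta_{t,s})^{\gamma_{j-1}}\le|A|^{1-\gamma_{j-1}}(|A|+\lambda)^{\gamma_{j-1}}\lesssim(1+\lambda)^{(1+\gamma_{j-1})/2}.$$

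Adding the contributions in (4.4) completes the induction. □

### 4.3. Lower Bounds

To match Lemma 4.3, we must show that many of the smaller processes lose only one coordinate of substantial height. For uniform gains, the leading path is forced into a configuration in which this happens.

LEMMA 4.4. *Let $\Lambda$ be sufficiently large. Suppose the set $I=\{i:h_i\ge\Lambda\}$ has $\nu\ge2$ elements, all other heights are at most $\Lambda/128$, and every step $s$ with $\lambda_s\ge\Lambda/32$ uses a coordinate in $I$.*

(a) *There are $\gtrsim\Lambda$ indices $t$ with $\lambda_t\le\Lambda$ and $|R_t(u,\tau)|\gtrsim\sqrt\Lambda$.*

(b) *If the gains are uniform, there are $\gtrsim\Lambda$ steps $s$ such that $c_s-\tau\le\Lambda/2$ and $\nu-1$ coordinates have height at least $\sqrt\Lambda/6$ for $(y_{s-1},c_s)$.*

*Proof.* Label the elements of $I$ as $1,\dots,\nu$, keeping their order. All times in this proof satisfy $\Lambda/32\le\lambda_t\le\Lambda$. By Lemma 4.2(b,c),

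$$a_i(y_t)=g_t+O(\sqrt\Lambda)\qquad(i\in I). \tag{4.6}$$

Consequently, while $\lambda_t$ crosses either $[\Lambda/2,\Lambda]$ or $[\Lambda/16,\Lambda/8]$, every coordinate in $I$ is used $\gtrsim\Lambda$ times.

Put $\sigma_t=\lambda_t-D_t>0$. By (4.3), step $t+1$ uses the first coordinate $i$ for which

$$\sigma_t+a_i(y_t)-g_t>0, \tag{4.7}$$

and $\sigma_{t+1}$ equals the left side for that $i$. Call $t$ *late* if step $t+1$ uses coordinate $\nu$. At a late time, (4.7) fails for $i=1$, so $\sigma_t=O(\sqrt\Lambda)$.

(a) At a late time, $D_t\gtrsim\Lambda$. Every $s\le t$ has $c_s\ge\min_{i\in I}a_i(y_t)$, so $\delta_{t,s}=O(\sqrt\Lambda)$ by Lemma 4.2(a,b) and (4.6). Since these numbers sum to $D_t$, there are $\gtrsim\sqrt\Lambda$ nonempty lists $B_{t,s}$. There are $\gtrsim\Lambda$ late times.

(b) Let $\bar a$ be the mean of $a_i(y_t)$ over $I$, and put $z_i=a_i(y_t)-\bar a$, suppressing the dependence on $t$. Let $w$ be obtained from $u$ by taking the $t$ best items. These all lie in coordinates of $I$, and uniformity gives $a_i(w)\in[g_t-1,g_t]$ for $i\in I$.

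On the way from $u$ to either $w$ or $y_t$, all gains in $I$ stay positive, so each step lowers one of them by exactly one. Thus the mean gain at $w$ is also $\bar a$, and each step preserves $V(x)+\frac12\sum_{i\in I}(a_i(x)+\frac12)^2$. Comparing $w$ with $y_t$ yields

$$\sum_{i\in I}z_i=0,\qquad \frac12\sum_{i\in I}z_i^2=\lambda_t-\sigma_t+O(1),\qquad z_i-1\le a_i(y_t)-g_t\le z_i. \tag{4.8}$$

We follow the spread $P_t=z_\nu-z_1$. It rises by one when coordinate 1 is used, falls by one when coordinate $\nu$ is used, and is otherwise unchanged. Note that

$$\sum_{i\in I}z_i^2=\tfrac12P_t^2+\tfrac12(z_1+z_\nu)^2+\sum_{1<i<\nu}z_i^2. \tag{4.9}$$

At a late time, (4.7) and (4.8) give $z_i<1$ for all $i<\nu$. Hence $z_\nu>-\nu$ and $\sum_{i<\nu}|z_i|\le z_\nu+2\nu$, so $\sum_i z_i^2\le2(z_\nu+2\nu)^2$. Since $\sigma_t=O(\sqrt\Lambda)$, it follows from (4.8) that $P_t\ge\sqrt{\lambda_t}-O(1)$. Fix a late time $t_0$ with $\lambda_{t_0}\ge\Lambda/2$. Then

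$$P_{t_0}\ge2\sqrt{\Lambda/8}-O(1). \tag{4.10}$$

Call a late time $t$ *exceptional* if step $t+2$ does not use coordinate 1. At such a time,

$$0\ge\sigma_{t+1}+a_1(y_{t+1})-g_{t+1}\ge\sigma_t+(z_\nu-1)+(z_1-1).$$

Because the $z_i$ sum to zero, this says $\sigma_t+\sum_{1<i<\nu}(1-z_i)\le\nu$. Every term on the left is positive. Thus $\sigma_t$, the $z_i$ with $1<i<\nu$, and $z_1+z_\nu$ are all $O(1)$. Using (4.8), (4.9), and $P_t>-\nu-1$, we obtain

$$P_t=2\sqrt{\lambda_t}+O(1)\qquad\text{at every exceptional time.} \tag{4.11}$$

Now take any $t$ with $\lambda_t\in[\Lambda/16,\Lambda/8]$. Let $t'$ be the last exceptional time in $[t_0,t-2]$, or $t_0$ if there is none. Between $t'$ and $t$, every fall of the spread is undone by the next step, apart from possible falls in the first and last steps. So $P_t\ge P_{t'}-2$. The levels are nonincreasing, and (4.10) and (4.11) therefore give

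$$P_t\ge2\sqrt{\lambda_t}-O(1).$$

This is nearly the largest spread that (4.8) allows. By (4.9), $z_1+z_\nu$ and the $z_i$ with $1<i<\nu$ are $O(\Lambda^{1/4})$. Hence

$$a_i(y_t)-a_1(y_t)\ge\sqrt{\lambda_t}-O(\Lambda^{1/4})\ge\sqrt\Lambda/6\qquad(1<i\le\nu).$$

For $\gtrsim\Lambda$ of these times $t$, step $s=t+1$ uses coordinate 1. Then $c_s=a_1(y_t)$, and $c_s-\tau\le\Lambda/2$ by (4.6). These are the required steps. □

Let $T(u,\tau;H)$ be the sum of $|R_t(u,\tau)|$ over those $t\in\{1,\dots,\ell\}$ with $\lambda_t\le H$.

LEMMA 4.5. *Suppose $H$ is sufficiently large and at least $j\ge1$ coordinates have height at least $H$. If $j\le2$ or the gains are uniform, then $T(u,\tau;H)\gtrsim H^{1+\gamma_j}$.*

*Proof.* We have $\ell(y_{s-1},c_s)\le\ell-s+1$, so every nonempty list $R_r(y_{s-1},c_s)$ with $r\ge1$ occurs as some $B_{t,s}$ with $t\le\ell$. Lemma 4.2(a) gives $\lambda_t\le\delta_{t,s}+c_s-\tau$. Therefore

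$$T(u,\tau;H)\ge\sum_{s=1}^{\ell}T\big(y_{s-1},c_s;\,H-(c_s-\tau)\big). \tag{4.12}$$

If $j=1$, the result holds because there are $\gtrsim H$ levels in $(0,H]$ and each list is nonempty. For $j\ge2$, we use induction on the number of open coordinates, adjusting the constants at each of the at most $n$ stages.

Fewer than $n$ heights lie below $H$. Hence, for some $r\in\{0,\dots,n-1\}$ and $\Lambda=128^{-r}H$, no height lies in $(\Lambda/128,\Lambda)$. Let $I=\{i:h_i\ge\Lambda\}$, so that $|I|\ge j$.

Suppose some step $s$ with $\lambda_s\ge\Lambda/32$ uses a coordinate outside $I$. Then $c_s-\tau\le\Lambda/128$. Apply Lemma 4.2(c) at the last time $t$ with $\lambda_t\ge\Lambda/32$. For $i\in I$, it gives

$$a_i(y_{s-1})\ge a_i(y_t)\ge\tau+\Lambda/32-O(\sqrt\Lambda).$$

All coordinates in $I$ thus have height at least $\Lambda/128$ for $(y_{s-1},c_s)$. By induction, term $s$ of (4.12) alone is $\gtrsim\Lambda^{1+\gamma_j}$.

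Otherwise Lemma 4.4 applies. Part (a) settles the case $j=2$. For uniform gains, part (b) and induction supply $\gtrsim\Lambda$ terms of (4.12), each $\gtrsim(\sqrt\Lambda)^{1+\gamma_{j-1}}=\Lambda^{\gamma_j}$. Since $\Lambda\asymp H$, the result follows. □

### 4.4. Growth Results

We now return to APPS under Assumption 1. By translating, scaling, reflecting, and permuting coordinates, and by scaling $f$, we may suppose that

$$x_0=0,\qquad\Delta_0=\mu=1,\qquad x_*\ge0,$$

and that $e_1,\dots,e_n$ occur in this order among the search directions.

Let $b_i(r)=\phi_i(r)-\phi_i(r+1)$. Define $a_i(r)=b_i(r)$ if $b_i(r)>\rho_0$, and $a_i(r)=b_i(r)-\rho_0$ otherwise. Then (4.1) holds with $\kappa=M+\rho_0$. A gain is positive exactly when its step gives sufficient decrease. The gains are uniform if $M=\mu$, and the heights for the pair $(0,0)$ satisfy

$$x_*^{(i)}-\kappa\le h_i\le Mx_*^{(i)}. \tag{4.13}$$

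Write $Z_t=R_t(0,0)$ and $\ell=\ell(0,0)$.

PROPOSITION 4.6. *Suppose $f$ satisfies Assumption 1 and APPS obeys Conditions 1 and 2. Then*

$$E\asymp\sum_{t=0}^{\ell}|Z_t|,\qquad Q\asymp\max_{0\le t\le\ell}|Z_t|.$$

*Proof.* Let $v$ be a steep best point reached by forward unit steps of positive gain, so that $V(v)=f(0)-f(v)$. Its shortened children are rejected by Lemma 2.1. A backward unit step either undoes a step that lowered some $\phi_i$ or moves from $0$ away from $x_*^{(i)}$, so it is rejected too. A forward child is accepted exactly when its value $V$ exceeds that of the current best point.

By Lemma 4.1, the best value in $Z_{t-1}$ is $W_{t-1}(0)$. It follows from §2.3 that the sequence of best points agrees with the concatenation $Z_0,Z_1,\dots,Z_\ell$ up to and including the first point $\bar v$ that is not steep. Such a point exists, because no positive gain remains at the last entry of $Z_\ell$.

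Since $\bar v$ is not steep, $|\partial_if(\bar v)|\le\rho_0+M/8+M/2\le\kappa$ for all $i$. By strong convexity, every point with a lower function value lies within $\kappa\sqrt n$ of $x_*$. Both sequences consist of distinct points of the lattice $2^{1-J}\mathbb Z^n$, so each has $O(1)$ terms after $\bar v$. With (2.1), this proves the estimate for $E$.

The queue holds children of at most two consecutive generations. When the expansion of a generation begins, it holds a complete block for every point of that generation. So $Q$ lies between $p$ and $2p$ times the size of the largest generation, and that size is $\max_t|Z_t|+O(1)$. □

THEOREM 4.7. *Suppose $f$ in (1.1) satisfies Assumption 1, and APPS in Figure 2.1 obeys Conditions 1 and 2. Then, for every starting point,*

$$N_1+N_2^{3/2}\ \lesssim\ E\ \lesssim\ \sum_{j=1}^nN_j^{2-2^{1-j}},\qquad N_2^{1/2}\ \lesssim\ Q\ \lesssim\ \sum_{j=1}^nN_j^{1-2^{1-j}}.$$

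*Proof.* Consider the indices $t$ for which Lemma 4.3 applies with a given $j$. By (4.13), they satisfy $\lambda_t<2MN_j$. There are $\lesssim N_j$ of them, and each has $|Z_t|\lesssim N_j^{\gamma_j}$. Proposition 4.6 gives the upper bounds.

For the lower bounds, let $j\in\{1,2\}$. We may assume that $N_j$ is sufficiently large, since $E,Q\ge1$. By (4.13), at least $j$ heights are at least $N_j/2$. Lemma 4.5 gives $T(0,0;N_j/2)\gtrsim N_j^{1+\gamma_j}$. This sum has $\lesssim N_j$ terms, so one of them is $\gtrsim N_j^{\gamma_j}$. Apply Proposition 4.6 again. □

THEOREM 4.8. *Let $f(x)=\frac\mu2\|x-x_*\|^2$, and suppose APPS in Figure 2.1 obeys Conditions 1 and 2. Then, for every starting point,*

$$E\asymp\sum_{j=1}^nN_j^{2-2^{1-j}},\qquad Q\asymp\sum_{j=1}^nN_j^{1-2^{1-j}}.$$

*Proof.* The gains are uniform, so the lower bound argument for Theorem 4.7 applies to every $j\le n$. □

Both theorems allow simple or sufficient decrease, any $\Delta_{\min}$, any fixed order of the directions, and ties among function values.

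## 5. Other Queues and Objectives

We now relax, in turn, the absence of pruning, the structure of the objective, and the order of evaluation.

### 5.1. APPS with a Finite Queue

In the plane, the growth requires neither an unlimited queue nor separability.

THEOREM 5.1. *Suppose $f$ in (1.1) satisfies Assumption 2, and APPS in Figure 2.1 obeys Condition 1 and either Condition 2 or 3. Let $N=\min_i|\partial_if(x_0)|/(\mu\Delta_0)$. Then*

$$E\gtrsim N\min\{q_{\max},\sqrt N\}.$$

*Proof.* We may assume that $N$ is sufficiently large. Put $m=q_{\max}/4$, which may be infinite. Normalize so that $x_0=0$, $\Delta_0=\mu=1$, $\partial_if(0)\le-N$, and $e_1$ precedes $e_2$. Then $\partial_1\partial_2f\le0$.

In this proof, let $V=-f$, $a_i(x)=V(x+e_i)-V(x)$, and $\theta=a_2-a_1$. A step along $e_i$ lowers $a_i$ by an amount in $[1,M]$ and raises the other gain by an amount in $[0,M]$. Hence $\theta$ rises along $e_1$ and falls along $e_2$, by amounts in $[1,2M]$.

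If $x$ is reached by accepted forward unit steps, its backward unit children are rejected. Indeed, $a_i(x-e_i)$ is at least the gain of the last step along $e_i$, or at least $a_i(0)>0$ if there was no such step.

*The greedy path.* Put $V_t(j)=V(t-j,j)$ for $0\le j\le t$. The differences $V_t(j+1)-V_t(j)=\theta(t-1-j,j)$ decrease strictly in $j$. Let $\xi_t$ be the smallest maximizer of $V_t$, and let $w_t=(t-\xi_t,\xi_t)$. By the monotonicity of $\theta$, we have $w_{t+1}=w_t+e_1$ if $\theta(w_t)\le0$, and $w_{t+1}=w_t+e_2$ otherwise.

Let $t_0$ be the first time at which $|\theta(w_t)|\le2M$. This inequality persists afterward. Before $t_0$, the path moves in one coordinate only, and the gain in the other does not decrease. Setting $t_1=t_0+\lfloor N/(4M)\rfloor$, we therefore have

$$a_1(w_t),\ a_2(w_t)\ge N/2\qquad(t\le t_1). \tag{5.1}$$

After $t_0$, the path takes at most $2M+1$ consecutive steps along $e_1$, so

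$$1+\xi_t-\xi_{t_0}\ge(t-t_0)/(2M+2)\qquad(t\ge t_0). \tag{5.2}$$

*The generations.* We claim that generation $t\le t_1$ consists of the points $(t-j,j)$ with $L_t\le j\le U_t$, in that order, where $L_0=U_0=0$ and

$$L_{t+1}\in\{L_t,L_t+1\},\qquad U_{t+1}=\min\{U_t+1,\ \xi_{t+1},\ L_{t+1}+m-1\}. \tag{5.3}$$

Assume this through generation $t<t_1$. Let $K_t=U_t-L_t+1$, and let $v$ and $z$ be the first and last points of that generation. Since $U_t\le\xi_t$, all its points have $a_2\ge a_2(w_t)\ge N/2$. They are therefore steep, and only their forward unit children can be accepted. These children have second coordinates $L_t,L_t+1,L_t+1,\dots,U_t,U_t+1$.

If $v+e_1$ is rejected, then $v\ne z$ or $v\ne w_t$, by (5.1), so $L_t<\xi_t$. In this case $v+e_2$ is accepted. This is clear if $v=z$. Otherwise it follows by adding the inequalities

$$a_2(v)\ge a_2(z-e_2),\qquad V(v)>V_{t-1}(U_{t-1})\ge V(z-e_2),$$

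where the last uses $U_t-1\le U_{t-1}\le\xi_{t-1}$. Thus $L_{t+1}\in\{L_t,L_t+1\}$ and $L_{t+1}\le\xi_{t+1}$.

A forward child can be pruned only when its sibling along $e_1$ is accepted. At that moment, the number of later blocks is at most $K_t-1-(L_{t+1}-L_t)$. By §2.3, such pruning requires $K_t=m$ and $L_{t+1}=L_t$.

If both equalities hold, every child along $e_1$ is accepted in turn, because $a_1$ increases along the generation and $U_t\le\xi_{t+1}$. Each of their siblings along $e_2$ is pruned, so $U_{t+1}=U_t$. If either equality fails, no forward child is pruned, and new points are accepted up to second coordinate $\min\{U_t+1,\xi_{t+1}\}$. Both outcomes agree with (5.3).

*Their sizes.* By (5.3), $U_{t+1}\ge U_t$, so $K_{t+1}\ge K_t-1$. Moreover, for each $t$, either $U_t=\xi_t$ or $K_t=m$. Indeed, a first failure at time $t+1$ would give $U_{t+1}=U_t+1<\xi_{t+1}$. Then $U_t<\xi_t$, so $K_{t+1}\ge K_t=m$, a contradiction.

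Let $K_*=\min\{m,\sqrt{N/(16M)}\}$, and suppose that $t_0\le t<t_1$ and $K_t<K_*$. Then $z=w_t$. The increments of $V_t$ between $v$ and $z$ are at most $4MK_t$, and $a_1(v)\ge N/2-2MK_t$. Hence

$$V(v+e_1)-V(z)\ge N/2-6MK_t^2\ge N/8>\rho_0.$$

So $v+e_1$ is accepted, and $K_{t+1}=K_t+\xi_{t+1}-\xi_t$. By induction,

$$K_t\ge\min\{K_*-1,\ 1+\xi_t-\xi_{t_0}\}\qquad(t_0\le t\le t_1).$$

By (5.2), $K_t\ge\max\{1,K_*-1\}\ge K_*/2$ throughout the second half of $[t_0,t_1]$. Summing gives $S\gtrsim NK_*$. □

For a separable planar problem with $N_1\asymp N_2$, Theorem 5.1 and (2.1)–(2.3) show that $E\asymp q_{\max}N_1$ under Conditions 1 and 3 whenever $q_{\max}\le\sqrt{N_1}$. In this range, the cost is proportional to the capacity of the queue.

### 5.2. APPS on General Objectives

The preceding results concern starting points many steps from the solution. We now fix $n$, $\Delta_0$, $F$, $\alpha$, and $M$, and let $\Delta_{\rm tol}\to0$. Under Assumption 3, PPS needs $O(\Delta_{\rm tol}^{-2})$ evaluations. APPS tests sufficient decrease against the parent, which bounds the number of generations by the same quantity but allows the generations to be large.

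THEOREM 5.2. *Suppose Assumption 3 holds, and APPS in Figure 2.1 obeys Conditions 1 and 2. Then $E=O(\Delta_{\rm tol}^{-2n})$. If $\Delta_{\min}\le\Delta_{\rm tol}$ and $\Delta_{\rm tol}$ is sufficiently small, there is a convex $f$, depending on $\Delta_{\rm tol}$, that satisfies Assumption 3, has an $M$-Lipschitz gradient, and gives $E=\Omega(\Delta_{\rm tol}^{-2n})$.*

*Proof.* Call a best point a *root* if one of its children is collected while it is still the current best point. The queue then holds only its children, so all later best points descend from it. The point $x_0$ is a root, and there are at most $G+1$ roots, with $G$ as in (2.2). Step lengths are halved only at roots.

A root $v$ has at most $p$ accepted children. Up to and including the next root, the descendants of each such child are produced with one fixed step length. Thus at most $p(2g)^n$ best points in this stretch lie within $g$ generations of $v$. Since generations are bounded by $G$, the run is finite, and its last best point is a root.

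The generation differences $g$ between successive roots sum to at most $G$. Hence $S\le p(2G)^n$, and

$$E\le pS+pJ(G+1)=O(\Delta_{\rm tol}^{-2n}).$$

For the lower bound, take $x_0=0$ and label the coordinates so that $e_1,\dots,e_n$ occur in this order. Set

$$\Delta=2^{1-J}\Delta_0\in(\Delta_{\rm tol},2\Delta_{\rm tol}),\qquad g=\Big\lfloor\frac{F}{3\alpha\Delta^2}\Big\rfloor,\qquad\varepsilon=\frac1{g+4},\qquad b_i=\tfrac32\alpha\Delta(1-\varepsilon^i).$$

Let $\psi(s)=-s$ for $s\le F/2$. Let $\psi'$ rise linearly to zero on $[F/2,3F/2]$ and vanish afterward. The function $f(x)=\psi(b^Tx)$ is convex and has minimum $-F$. Its gradient has Lipschitz constant $\|b\|^2/F$, which is at most $M$ for small $\Delta_{\rm tol}$.

Since $\alpha\Delta<b_i<2\alpha\Delta$, all backward steps and all steps of length at least $2\Delta$ fail. After $p(J-1)$ iterations, the queue holds the children of $x_0$ with step $\Delta$, in order. Every later trial step has this length.

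For $x\in\mathbb N^n$ with $\|x\|_1\le g$, the value $-f(\Delta x)$ is a positive multiple of $\|x\|_1-\sum_i\varepsilon^ix^{(i)}$, and forward steps between such points give sufficient decrease. Encode $x$ as the nondecreasing word with $x^{(i)}$ copies of the letter $i$. Because $\varepsilon g<1$, the value of $f$ decreases strictly when the words are ordered first by length and then alphabetically.

Suppose generation $t<g$ consists of all words of length $t$ in alphabetical order. A word of length $t+1$ first appears as a child of the word obtained by deleting its last letter. These first appearances are in alphabetical order, so all are accepted. By induction, $S+1\ge\binom{g+n}{n}=\Omega(\Delta_{\rm tol}^{-2n})$. □

### 5.3. APPS with Random Order

An in-order queue presents the children of worse points before those of better points. Removing this bias removes the growth in cost.

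THEOREM 5.3. *Suppose APPS in Figure 2.1 obeys Conditions 2 and 4, and let $G<\infty$ be as in §2.2. Then*

$$\mathbb E[S]\le(2p-1)G.$$

*In particular, $\mathbb E[E]\lesssim N_1$ under Assumption 1, and $\mathbb E[E]=O(\Delta_{\rm tol}^{-2}\log(1/\Delta_{\rm tol}))$ under Assumption 3.*

*Proof.* The tree of best points has bounded depth and branching, so $S$ is bounded. Call a queued point *live* if it would be accepted were it collected now. A point that is not live never becomes live.

Let $m_s$ be the number of live points just before success $s$. Condition on the history up to that iteration and on the iteration being successful. The accepted point is then uniform among the live points. Only those with a strictly smaller value stay live, and their expected number is at most $(m_s-1)/2$. Every other live point at the next success is one of at most $p$ queued children of the new best point. Also $m_1\le p$. Summing over $s\le S$ gives

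$$\mathbb E\sum_sm_s\le p\,\mathbb E[S]+\tfrac12\,\mathbb E\sum_s(m_s-1),\qquad\text{so}\qquad\mathbb E\sum_sm_s\le(2p-1)\,\mathbb E[S]. \tag{5.4}$$

Divide the successes into epochs. Just before the first success of an epoch, mark a live point of least value. End the epoch with the first success whose value is at most the marked value. The marked point stays live until then, so success $s$ ends its epoch with conditional probability at least $1/m_s$.

No point that was queued when epoch $r$ began is live after that epoch ends. Thus a point accepted in epoch $r+1$ has a parent accepted in epoch $r$ or later. By induction, points accepted in epoch $r$ have generation at least $r$. There are at most $G$ epochs, so $\mathbb E\sum_s1/m_s\le G$.

By the Cauchy–Schwarz inequality and (5.4),

$$(\mathbb E[S])^2\le\Big(\mathbb E\sum_sm_s\Big)\Big(\mathbb E\sum_s\frac1{m_s}\Big)\le(2p-1)\,G\,\mathbb E[S].$$

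The bounds on $\mathbb E[E]$ follow from (2.1) and (2.2). □

## 6. Conclusions

Pruning enters the analysis of manager-worker APPS as a way to bound delays. We have shown that it also governs the order of the cost. When results are collected singly and in order, the algorithm builds its own backlog, even on the sphere function, where the exact cost exponent is $2-2^{1-n}$. The backlog can keep many workers busy, but it does not shorten the chain of order $N_1$ successive evaluations needed to reach the solution. High processor utilization is therefore not by itself evidence of progress. By (2.3) and Theorem 5.3, either a small queue or a random order of service avoids the effect.

Several questions remain open. For $n\ge3$, we proved that the upper bound of Theorem 4.7 is attained by the sphere function, but we do not know whether every diagonal positive definite quadratic attains it. We also do not know the worst case for nonseparable strongly convex functions, or the exact dependence on $q_{\max}$ beyond the separable planar range treated in §5.1. Finally, we assumed one result per iteration and, as in [11], no expansion of the step length. Batches of results, and orders of evaluation between Conditions 1 and 4, are not covered.
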